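# A Short Proof of Optimal Output Consensus for Second-Order Uncertain Nonlinear Systems on Weight-Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zhang, Liu and Ji on optimal output consensus of second-order uncertain nonlinear agents. The controller and the hypotheses are theirs: a strongly connected digraph, strongly convex costs with globally Lipschitz gradients, positive input coefficients, a neutrally stable exosystem, and steady-state inputs that are polynomial in the exogenous signal. With an internal model of sufficient order, sufficiently large coordinator gains, and a gain function above an explicit threshold, all trajectories are bounded and all outputs converge to the minimizer of the total cost. The agent nonlinearities need not be globally Lipschitz, and no bound on the uncertain parameters is used. The proof rests on the tangent inequality for a convex function. It shows that the square of each adaptive gain is bounded by an affine function of that gain. Neither changes of supply function nor converse Lyapunov theorems are needed.

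**Index Terms:** adaptive control, convexity, directed networks, distributed optimization, internal model.

## I. Introduction

In the optimal output consensus (OOC) problem, a network of dynamical agents must steer all its outputs to the minimizer of a sum of privately known costs. For single integrators, the authors in [2] solve the problem on weight-balanced digraphs. The authors in [3] remove the balance condition by estimating the left null vector of the Laplacian online. For nonlinear agents, disturbances are rejected by an internal model on undirected graphs in [4], and uncertainties of unknown size are handled by a dynamic gain on balanced digraphs in [5].

Zhang, Liu and Ji [1] treat these difficulties together. Their main result, [1, Theorem 2], solves the OOC problem globally for second-order agents on a strongly connected, possibly unbalanced digraph, with unknown parameters in both the agents and the exosystem. Their controller has two layers: a coordinator computes the minimizer, and a local adaptive controller tracks the coordinator.

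The proof in [1] assembles one Lyapunov function for the whole closed loop. It applies the changing supply function technique [6] twice and the bounding result [7, Lemma 11.1] twice. For the coordinator it uses a perturbation theorem, an input-to-state stability theorem and a converse Lyapunov theorem. We know of no other proof. The sequel [8] gives a semi-global output feedback result for a known exosystem and quotes the coordinator theorem from [1]. The related global results in [5] and, for a single plant, in [9] also rely on [6] and [7].

This paper proves the theorem of [1], under its assumptions (Assumptions 1–4 below), by estimating integrals along a trajectory. The simplifications are as follows.

1) The agent's position is the output of a first-order averaging filter, and for such a filter every nonnegative convex function is its own storage function. This one-line inequality replaces the first change of supply function. It also gives an explicit admissible gain function.

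2) The internal model error enters the tracking dynamics only linearly. The usual $L^2$ bound for a stable linear system therefore replaces the second change of supply function.

3) The two layers are never joined in one Lyapunov function. The coordinator is handled by a single differential inequality, and only the decay of its error is used afterwards.

Several ingredients are borrowed. The controller, the coordinator's quadratic function and gain conditions, and the cancellation of the adaptive terms are from [1]. The internal model and the type of coordinate change used with it go back to [10], [11]. Lemma 2 is a convex version of the parameter separation in [12], [7]. Bounding a monotone gain by an integral inequality is the classical method of universal adaptive control [13]–[15]; see also [16]. The filter inequality is a differential form of Jensen's inequality. The contribution here is the short proof obtained by combining them.

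Section II collects preliminaries and Section III states the problem. Section IV proves the theorem, Section V computes gain functions in two examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\mathbf 1$ is the all-ones vector, and $\operatorname{col}$ stacks its arguments. For $x\in\mathbb R^N$, $x_\perp$ is the orthogonal projection of $x$ onto $\mathbf 1^\perp$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the parameters and initial values, but never on time.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G$ be a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$ and $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ hears agent $j$. Its Laplacian is given by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

We use the following textbook consequence of the Perron–Frobenius theorem [17]. If $\mathcal G$ is strongly connected, there is a positive vector $\varrho$ with $\varrho^{\mathrm T}\mathcal L=0$ and $\varrho^{\mathrm T}\mathbf 1=1$, and $e^{-\mathcal Lt}\to\mathbf 1\varrho^{\mathrm T}$ exponentially. Put $R=\operatorname{diag}(\varrho_1,\dots,\varrho_N)$, and let $\lambda_2$ be the second smallest eigenvalue of $(R\mathcal L+\mathcal L^{\mathrm T}R)/2$.

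**Lemma 1.** *If $\mathcal G$ is strongly connected, then $e^{-\mathcal Lt}$ has a positive diagonal for $t\ge0$, $\lambda_2>0$, and*

$$x^{\mathrm T}R\mathcal Lx\ge\lambda_2\|x_\perp\|^2,\qquad x\in\mathbb R^N.\tag{1}$$

*Proof.* For large $\kappa$ the matrix $\kappa I-\mathcal L$ is entrywise nonnegative, so $[e^{-\mathcal Lt}]_{ii}\ge e^{-\kappa t}$. Since $\varrho^{\mathrm T}\mathcal L=0$, we have $x^{\mathrm T}R\mathcal Lx=\frac12\sum_{i,j}\varrho_ia_{ij}(x_i-x_j)^2$. This form is nonnegative and vanishes exactly on the multiples of $\mathbf 1$. ∎

### B. Convex Analysis

A differentiable $c:\mathbb R\to\mathbb R$ is *$\varpi$-strongly convex*, where $\varpi>0$, if $(s-s')(\nabla c(s)-\nabla c(s'))\ge\varpi(s-s')^2$ for all $s,s'$.

Let $f:\mathbb R^2\times\mathbb R^n\to\mathbb R$. An even continuous function $\phi:\mathbb R\to[1,\infty)$ is called a *growth function* of $f$ if $\Phi(s)=\phi(s)s^2$ is convex and continuously differentiable, and if for every compact set $\mathbb K$ there is a constant $C$ with

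$$|f(x+\tilde x,d)-f(x,d)|^2\le C\,\Phi(\|\tilde x\|),\qquad (x,d)\in\mathbb K,\quad \tilde x\in\mathbb R^2.\tag{2}$$

The function $\phi$ may not depend on $\mathbb K$. Being even and convex, $\Phi(s)$ is nondecreasing in $|s|$.

**Lemma 2.** *Every continuously differentiable $f$ has the growth function*

$$\phi(s)=\Big(\int_0^1H(\tau s)\,d\tau\Big)^2,\qquad H(s)=1+\max_{\|(x,d)\|\le2|s|}\|\partial_xf(x,d)\|.\tag{3}$$

*Proof.* The function $H\ge1$ is continuous, even and nondecreasing in $|s|$. Hence $\Phi(s)=(\int_0^sH)^2$ has the continuous nondecreasing derivative $2H(s)\int_0^sH$.

Let $\mathbb K$ lie in the ball of radius $\ell$ about the origin. A point within distance $\tau$ of $\mathbb K$ has norm at most $2\max\{\ell,\tau\}$, so $\|\partial_xf\|\le H(\ell)H(\tau)$ there. Integrating along the segment from $x$ to $x+\tilde x$ gives (2) with $C=H(\ell)^2$. ∎

### C. Linear System Theory

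**Lemma 3.** *Let $\dot\zeta=M\zeta+\omega$ on $[0,T)$, with $M$ Hurwitz and $\omega$ continuous. Then*

$$\int_0^t\|\zeta\|^2\le C\Big(1+\int_0^t\|\omega\|^2\Big),\qquad 0\le t<T.$$

*If $\omega$ is bounded, so is $\zeta$. If $T=\infty$ and $\omega\to0$, then $\zeta\to0$.*

*Proof.* Take a positive definite $Q$ with $QM+M^{\mathrm T}Q=-2I$. All three claims follow from $\frac{d}{dt}\zeta^{\mathrm T}Q\zeta\le-\|\zeta\|^2+\|Q\|^2\|\omega\|^2$. ∎

We also use Barbalat's lemma [18, Lemma 8.2] in the following form: a bounded, square integrable function on $[0,\infty)$ with bounded derivative tends to zero.

## III. Problem Formulation

For $i=1,\dots,N$, agent $i$ has state $x_i=\operatorname{col}(x_{i1},x_{i2})\in\mathbb R^2$ and obeys

$$\dot x_{i1}=x_{i2},\qquad \dot x_{i2}=f_i(x_{i1},x_{i2},v,w)+b_i(w)u_i,\qquad y_i=x_{i1}.\tag{4}$$

The disturbance $v\in\mathbb R^{n_v}$ comes from the exosystem

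$$\dot v=S(\sigma)v.\tag{5}$$

The constant parameters $w$ and $\sigma$ lie in unknown compact sets $\mathbb W\subset\mathbb R^{n_w}$ and $\mathbb S\subset\mathbb R^{n_\sigma}$. Each $f_i$ is continuously differentiable on $\mathbb R^{2+n_v+n_w}$, and $b_i>0$ on $\mathbb W$. Growth functions of $f_i$ are taken with $d=\operatorname{col}(v,w)$. Agent $i$ alone knows the cost $c_i:\mathbb R\to\mathbb R$, and $s^\star$ denotes the minimizer of $\sum_ic_i$.

**Problem 1.** Find a dynamic state feedback, in which each agent uses only its own data and those of its in-neighbors, with the following property. For all $(w,\sigma)\in\mathbb W\times\mathbb S$ and all $x_i(0)$ and $v(0)$, the closed-loop solution exists and is bounded on $[0,\infty)$, and $y_i(t)\to s^\star$ for every $i$.

The assumptions are those of [1]. The fourth is stated in Section IV-B.

**Assumption 1.** Each $c_i$ is $\varpi_i$-strongly convex and has a globally $\iota_i$-Lipschitz gradient.

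**Assumption 2.** The network $\mathcal G$ is a strongly connected digraph.

**Assumption 3.** For every $\sigma\in\mathbb S$, the matrix $S(\sigma)$ is diagonalizable over $\mathbb C$ and its spectrum lies on the imaginary axis.

**Remark 1.** By Assumption 1, $s^\star$ exists, is unique, and satisfies $\sum_i\nabla c_i(s^\star)=0$. By Assumption 3, every solution of (5) is bounded.

## IV. Main Results

We treat the two layers of the controller of [1] in turn.

### A. Distributed Optimal Coordinator

The upper layer is

$$\begin{aligned}
\dot y_i^r&=-\frac{1}{\xi_i^i}\nabla c_i(y_i^r)-\beta_1\sum_{j}a_{ij}(y_i^r-y_j^r)-\beta_2z_i,\\
\dot z_i&=\beta_1\sum_{j}a_{ij}(y_i^r-y_j^r),\qquad z_i(0)=0,\\
\dot\xi_i&=-\sum_{j}a_{ij}(\xi_i-\xi_j).
\end{aligned}\tag{6}$$

Here $y_i^r,z_i\in\mathbb R$, the vector $\xi_i\in\mathbb R^N$ starts at the $i$th unit vector, and $\xi_i^i$ is its $i$th entry. Put $\varpi=\min_i\varpi_i$, $\bar\iota=\max_i\iota_i$ and $\underline\varrho=\min_i\varrho_i$. As in [1], choose $\delta$, $\beta_2$ and $\beta_1$, in this order, so that

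$$\delta>\frac{\bar\iota^{\,2}}{8\varpi},\qquad \beta_2>\frac{2\delta}{\underline\varrho},\qquad \beta_1>\frac{\beta_2^2}{\delta\lambda_2}.\tag{7}$$

**Theorem 1** (cf. [1, Theorem 1])**.** *Under Assumptions 1 and 2 and condition (7), the solution of (6) exists and is bounded on $[0,\infty)$ for all $y_i^r(0)$. The errors $r_i=y_i^r-s^\star$ and their derivatives $\dot r_i$ tend to zero exponentially.*

*Proof.* See Appendix A. ∎

### B. Reference-Tracking Controller

The input that holds agent $i$ at rest at $s^\star$ is $u_i^\star=-f_i(s^\star,0,v,w)/b_i(w)$.

**Assumption 4.** Each $u_i^\star$ is a polynomial in $v$, of degree at most $m_i$ say, whose coefficients may depend on $s^\star$ and the uncertain parameters.

Under Assumptions 3 and 4 there is an integer $n_i\ge1$ with the following property. For every $w$, $\sigma$ and $v(0)$,

$$P_i(d/dt)\,u_i^\star=0\tag{8}$$

for some real monic polynomial $P_i$ of degree $n_i$ with all roots on the imaginary axis.

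Indeed, $u_i^\star(t)$ is a linear combination of functions $e^{\lambda t}$, where $\lambda$ is a sum of at most $m_i$ eigenvalues of $S(\sigma)$, repetitions allowed. These sums are imaginary, closed under conjugation, and at most $\binom{m_i+n_v}{n_v}$ in number. Taking them as roots, with extra roots at zero if necessary, shows that $n_i=\binom{m_i+n_v}{n_v}$ works.

Fix any $n_i$ with this property, for instance the order used in [1]. Let $(M_i,B_i)$ be any controllable pair with $M_i\in\mathbb R^{n_i\times n_i}$ Hurwitz and $B_i\in\mathbb R^{n_i}$. (The vector $B_i$ is written $N_i$ in [1].)

**Lemma 4.** *Under Assumptions 3 and 4, for every $w$, $\sigma$ and $v(0)$ there are a constant row vector $\Psi_i$ and a bounded function $\theta_i:[0,\infty)\to\mathbb R^{n_i}$ such that*

$$\dot\theta_i=M_i\theta_i+B_iu_i^\star,\qquad u_i^\star=\Psi_i\theta_i.\tag{9}$$

*Proof.* See Appendix B. ∎

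The lower layer is

$$\begin{aligned}
u_i&=-k_i\rho_i(\vartheta_i)\vartheta_i+\bar\Psi_i\eta_i,\qquad \vartheta_i=x_{i2}+\gamma(x_{i1}-y_i^r),\\
\dot k_i&=\rho_i(\vartheta_i)\vartheta_i^2,\qquad \dot{\bar\Psi}_i=-\eta_i^{\mathrm T}\vartheta_i,\qquad \dot\eta_i=M_i\eta_i+B_iu_i.
\end{aligned}\tag{10}$$

The gain function $\rho_i$ is any locally Lipschitz function such that

$$\rho_i(s)\ge\varepsilon\,\phi_i(6s),\qquad s\in\mathbb R,\tag{11}$$

for some $\varepsilon>0$ and some growth function $\phi_i$ of $f_i$. Every continuous function on $\mathbb R$ has a smooth majorant. Thus (3) provides a smooth $\rho_i\ge1$ that depends on $f_i$ alone, and not on $\mathbb W$, $\mathbb S$, $s^\star$ or the initial values.

**Theorem 2** (cf. [1, Theorem 2])**.** *Let Assumptions 1–4 hold. Let $\beta_1,\beta_2$ satisfy (7), let $\gamma\ge1$, let $(M_i,B_i)$ be as above, and let $\rho_i$ satisfy (11). Then the controller (6), (10) solves Problem 1, for arbitrary initial values of $y_i^r$, $k_i$, $\bar\Psi_i$ and $\eta_i$. Moreover, $x_{i2}(t)\to0$.*

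*Proof.* The coordinator does not depend on the agents' states, so we may fix one agent and drop the index $i$. By Theorem 1, the coordinator is bounded, and $r$ and $\dot r$ decay exponentially. Let $[0,T)$ be the maximal interval of existence for (4), (10), and put

$$K(t)=1+k(t)-k(0)=1+\int_0^t\rho(\vartheta)\vartheta^2.$$

Call a signal $\omega$ *dominated* if $\int_0^t\|\omega\|^2\le CK(t)$ for all $t<T$. Linear combinations of dominated signals are dominated. The signals $r$ and $\dot r$ are dominated because $K\ge1$, and $\vartheta$ is dominated because $\rho\ge\varepsilon$.

**Step 1. The state error and the nonlinearity are dominated.** Define

$$\tilde x=\operatorname{col}(x_1-s^\star,\,x_2),\qquad g=f(x_1,x_2,v,w)-f(s^\star,0,v,w).$$

Put $p=3(\vartheta+\gamma r)$ and $q=3\gamma(x_1-s^\star)$. Then $p-q=3x_2$. Since $\gamma\ge1$,

$$\dot q=\gamma(p-q),\qquad \|\tilde x\|\le\frac{|q|+|p-q|}{3}\le\max\{|p|,|q|\}.\tag{12}$$

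The convex function $\Phi(s)=\phi(s)s^2$ lies above its tangents, so

$$\frac{d}{dt}\Phi(q)=\gamma\,\Phi'(q)(p-q)\le\gamma\big(\Phi(p)-\Phi(q)\big).\tag{13}$$

Convexity, (11) and the boundedness of $r$ also give

$$\Phi(p)\le\tfrac12\Phi(6\vartheta)+\tfrac12\Phi(6\gamma r)\le C(\dot k+r^2).$$

Using (12) and integrating (13), we obtain

$$\int_0^t\Phi(\|\tilde x\|)\le\int_0^t\big(\Phi(p)+\Phi(q)\big)\le\frac{\Phi(q(0))}{\gamma}+2\int_0^t\Phi(p)\le CK(t).$$

Since $v$ is bounded and $\phi\ge1$, (2) gives $\|\tilde x\|^2+g^2\le C\Phi(\|\tilde x\|)$. Hence $\tilde x$ and $g$ are dominated.

**Step 2. The internal model error is dominated.** With $\theta$ and $\Psi$ from Lemma 4, let $\zeta=b(\eta-\theta)-Bx_2$. We have $\dot x_2=g+b(u-u^\star)$. By (9) and (10), the input cancels in $\dot\zeta$:

$$\dot\zeta=M\zeta+MBx_2-Bg.\tag{14}$$

By Step 1 and Lemma 3, $\zeta$ is dominated.

Write $\tilde\Psi=\bar\Psi-\Psi$. Then $u-u^\star=-k\rho(\vartheta)\vartheta+\tilde\Psi\eta+\Psi(\eta-\theta)$. Substituting this into $\dot\vartheta=\dot x_2+\gamma(x_2-\dot r)$ gives

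$$\dot\vartheta=-bk\rho(\vartheta)\vartheta+b\tilde\Psi\eta+h,\qquad h=g+\Psi(\zeta+Bx_2)+\gamma(x_2-\dot r).\tag{15}$$

Each term of $h$ is dominated, so $h$ is dominated.

**Step 3. The solution is bounded.** Let $E=\vartheta^2+bk^2+b\|\tilde\Psi\|^2$. The update laws for $k$ and $\bar\Psi$ cancel the first two terms of (15), leaving

$$\dot E=2\vartheta h\le\vartheta^2+h^2.$$

Since $\vartheta$ and $h$ are dominated, integration yields

$$b\,k(t)^2\le E(t)\le C\big(1+k(t)-k(0)\big),\qquad 0\le t<T.\tag{16}$$

The left side is quadratic in $k$ with $b>0$, and the right side is affine in $k$. Hence $k$ is bounded. Then $E$ is bounded, and so are $\vartheta$, $\bar\Psi$ and $p$.

By (12) and Lemma 3, $q$ and $\tilde x$ are bounded, and hence so is $g$. By (14) and Lemma 3, $\zeta$ is bounded, and hence so is $\eta=\theta+b^{-1}(\zeta+Bx_2)$. The whole state is therefore bounded, and $T=\infty$.

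**Step 4. The error tends to zero.** Since $K$ is bounded, $\vartheta$ is square integrable. By (15), $\dot\vartheta$ is bounded. Barbalat's lemma gives $\vartheta\to0$, so $p\to0$. By (12) and Lemma 3, $q\to0$ and $\tilde x\to0$. ∎

**Remark 2.** In [1], $f_i$ is smooth, $\gamma\ge3/2$, and $\rho_i\ge1$ is any smooth function above a threshold whose existence is obtained during the proof. Condition (11) is an explicit threshold in its place. The gain functions admitted in [1] are covered as well. The inequalities that define them [1, Section IV-B, Step 4] imply, in the present notation, that $h^2+\dot W\le C(\dot k+r^2+\dot r^2)$ for some $W\ge0$. For such a function, $h$ is dominated by integration. Steps 3 and 4 then apply unchanged, because they use (11) only through the domination of $\vartheta$ and $h$.

**Remark 3.** The proof in [1] applies a converse Lyapunov theorem to the $(y^r,z)$-system at its limit point. That point is in general not an equilibrium of this time-varying system, because the term $\psi$ in (17) below need not vanish there. The issue does not arise above, where only the decay of $r$ and $\dot r$ is used.

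## V. Illustrative Examples

Two examples show how to read off a gain function from (11).

### A. Example 1

Let $f_i$ be a polynomial of degree $\nu\ge1$ in $x_i$, with coefficients that are continuously differentiable in $(v,w)$. For base points in a compact set, its increment is at most $C(\|\tilde x\|+\|\tilde x\|^\nu)$ in absolute value. Thus $\phi_i(s)=1+s^{2\nu-2}$ is a growth function. Since $\phi_i(6s)\le6^{2\nu-2}\phi_i(s)$, condition (11) holds for

$$\rho_i(s)=1+s^{2\nu-2}.$$

Both families of agents simulated in [1, Section V] have $\nu=3$. The formula returns $\rho_i(s)=1+s^4$, which is the function used there.

### B. Example 2

Let $f_i=\exp(w_1x_{i1}+w_2x_{i2})-1+w_3v_1$, so that even the rate of exponential growth is unknown. On a compact set where $\|w\|\le\ell$, the left side of (2) is at most

$$C\|\tilde x\|^2e^{2\ell\|\tilde x\|}\le Ce^{\ell^2}\|\tilde x\|^2e^{\|\tilde x\|^2}.$$

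The function $s^2e^{s^2}$ is convex, so $\phi_i(s)=e^{s^2}$ is a growth function and $\rho_i(s)=e^{36s^2}$ satisfies (11). If $v_1$ is a sinusoid of unknown frequency $\sigma$, then (8) holds with $P_i(\lambda)=\lambda(\lambda^2+\sigma^2)$. An internal model of order three is then sufficient.

## VI. Conclusion

Under Assumptions 1–4, the optimal output consensus theorem of [1] follows from three estimates: a quadratic one for the coordinator, the convexity inequality (13), and the bound (16) on the adaptive gain. The proof also gives an admissible gain function directly in terms of the agent nonlinearity.

## Appendix A: Proof of Theorem 1

The matrix with rows $\xi_i^{\mathrm T}$ equals $e^{-\mathcal Lt}$. By Section II-A, $\xi_i^i$ is positive and tends exponentially to $\varrho_i>0$. Hence $\Xi=\operatorname{diag}(\xi_1^1,\dots,\xi_N^N)$ satisfies $\|R^{-1}-\Xi^{-1}\|\le Ce^{-\alpha t}$ for some $\alpha>0$. The $(y^r,z)$-equations are thus globally Lipschitz, uniformly in $t$, and their solution exists on $[0,\infty)$.

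Let $G(y)=\operatorname{col}(\nabla c_1(y_1),\dots,\nabla c_N(y_N))$, and put

$$r=y^r-s^\star\mathbf 1,\qquad \tilde z=z+\beta_2^{-1}R^{-1}G(s^\star\mathbf 1),\qquad \Delta=G(y^r)-G(s^\star\mathbf 1).$$

Then (6) gives

$$\dot r=-R^{-1}\Delta-\beta_1\mathcal Lr-\beta_2\tilde z+\psi,\qquad \dot{\tilde z}=\beta_1\mathcal Lr,\tag{17}$$

where $\psi=(R^{-1}-\Xi^{-1})G(y^r)$ satisfies $\|\psi\|\le Ce^{-\alpha t}(1+\|r\|)$. Since $z(0)=0$, $\varrho^{\mathrm T}\mathcal L=0$ and $\sum_i\nabla c_i(s^\star)=0$, we have $\varrho^{\mathrm T}\tilde z\equiv0$. Therefore $r^{\mathrm T}R\tilde z=r_\perp^{\mathrm T}R\tilde z$.

Take the positive definite form $V=\frac12r^{\mathrm T}Rr+\frac12(r+\tilde z)^{\mathrm T}R(r+\tilde z)$ from [1], and differentiate it along the full system (17):

$$\dot V=-(2r+\tilde z)^{\mathrm T}(\Delta+\beta_2R\tilde z-R\psi)-\beta_1r^{\mathrm T}R\mathcal Lr.$$

Assumption 1 and Young's inequality give

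$$r^{\mathrm T}\Delta\ge\varpi\|r\|^2,\qquad |\tilde z^{\mathrm T}\Delta|\le\frac{\bar\iota^{\,2}}{4\delta}\|r\|^2+\delta\|\tilde z\|^2.$$

From $\|R\|\le1$, (1) and (7) we get

$$2\beta_2|r^{\mathrm T}R\tilde z|\le\frac{\beta_2^2}{\delta}\|r_\perp\|^2+\delta\|\tilde z\|^2\le\beta_1r^{\mathrm T}R\mathcal Lr+\delta\|\tilde z\|^2.$$

Consequently, by (7), there is $\mu>0$ such that

$$\begin{aligned}
\dot V&\le-\Big(2\varpi-\frac{\bar\iota^{\,2}}{4\delta}\Big)\|r\|^2-(\beta_2\underline\varrho-2\delta)\|\tilde z\|^2+\|2r+\tilde z\|\,\|\psi\|\\
&\le-\mu V+Ce^{-\alpha t}(1+V).
\end{aligned}$$

In particular $\frac{d}{dt}\log(1+V)\le Ce^{-\alpha t}$, so $V$ is bounded. The same inequality now reads $\dot V\le-\mu V+Ce^{-\alpha t}$, so $V$ decays exponentially. Hence $r$ and $\tilde z$ decay exponentially, and by (17) so does $\dot r$. ∎

## Appendix B: Proof of Lemma 4

Drop the index $i$. Since $(M,B)$ is controllable, the pole placement theorem [19] gives a real row vector $\Psi$ such that $F=M+B\Psi$ has the characteristic polynomial $P$ of (8).

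No eigenvector of $F$ is annihilated by $\Psi$, since it would be an eigenvector of the Hurwitz matrix $M$ with an imaginary eigenvalue. By the Hautus test [19], $(\Psi,F)$ is therefore observable. That is, the linear map sending $\theta_0\in\mathbb R^n$ to the function $\Psi e^{Ft}\theta_0$ is injective.

By the Cayley–Hamilton theorem, this map takes values in the $n$-dimensional space of real solutions of (8), so it is onto that space. Choose $\theta(t)=e^{Ft}\theta_0$ with $\Psi\theta=u^\star$. Then $\dot\theta=F\theta=M\theta+Bu^\star$. Since $u^\star$ is bounded, $\theta$ is bounded by Lemma 3. ∎
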